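# IDENTIFYING CORRELATED COMPONENTS IN LINEAR TIME FROM NON-ADAPTIVE SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $p$-dimensional spiked Gaussian vector with signal strength $\sigma\le1$ has $s$ correlated components at uniformly random positions. An observer pays for each component read and must fix the sampling schedule in advance. We ask which schedule is best when the decision must be computed in polynomial time. For $s\to\infty$ and $s\le p^{1-\Omega(1)}$, we give an uneven schedule and a linear-time rule that identify all correlated components, with vanishing error probability, from $(1+\epsilon)N^*$ measurements, where

$$N^*=\frac{2p(\sqrt{\log p}+\sqrt{\log s})^2}{\sigma^2}+\frac{2p\log s\,\log(p/s)}{s\sigma^4}.$$

If $s\sigma^2/\log s\to\infty$, then $N^*$ is the exact non-adaptive threshold, even with unlimited computation. Under the bipartite planted clique conjecture, for $\sigma=p^{-\Theta(1)}$ and $(\log p)^{\omega(1)}\le s\le p^{1/2-\Omega(1)}$, the budget $N^*$ is optimal up to a constant factor among all non-adaptive schedules with polynomial-time rules. If also $s=p^{o(1)}$, its leading constant is optimal.

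***Index Terms*—** correlation structure; non-adaptive sampling; planted clique; spiked Gaussian model

## 1. INTRODUCTION

When the coordinates of a signal come from separate sensors, the cost of learning its correlation structure is the number of scalar readings. Geng, Xu and Lai [1, 2] studied how to spend these readings to identify $s$ correlated components among $p$. Their non-adaptive strategies treat all components alike, and for weak signals they found it best to read the whole vector in every slot.

That conclusion rests on a decision rule that compares $\binom ps$ hypotheses. Identification from whole vectors is sparse principal component analysis, which is believed to be intractable near its statistical limit. The observer of [1], however, may choose the pattern of observations. Can a pattern fixed before any data are seen remove this obstacle?

We show that it can, up to a factor of order at most $\log s$. Our schedule reads a few components very often, and then reads the $j$-th component a number of times that decays like $1/j$. Components already identified serve as a reference signal for the next ones. We also prove a converse over all non-adaptive schedules. Under the bipartite planted clique conjecture, and in the parameter range given for it in the abstract, polynomial-time decoding raises the optimal budget by a factor of order exactly

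$$1+\frac{\log s}{1+s\sigma^2}.$$

Several lines of work are related. For whole vectors and $s\le p^{1/2-\Omega(1)}$, polynomial-time methods [3–6] use about $p/\sigma^4$ measurements, and planted clique reductions [7, 8] indicate that this is unavoidable. Our budget is smaller by a factor $\min(s,\sigma^{-2})$, up to logarithms. Correlation detection under a per-component budget is studied in [9]. Non-adaptive query patterns for clique detection are studied in [10], with lower bounds against low-degree tests. A support is grown from a seed in [11], and unequal signal entries are exploited in [12]. The idea of an uneven design that lets decoding propagate comes from seeded compressed sensing [13] and power allocation in superposition codes [14]. Our converse borrows the conversion of bits to Gaussians from [15] and adapts the random rotations of [8]. Its new steps handle arbitrary observation patterns and the information supplied by heavily sampled components.

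Section 2 sets up the problem, and Section 3 treats unrestricted decision rules. Section 4 contains the converse and the algorithm. Section 5 gives examples, and Section 6 concludes.

*Notations:* Vectors and matrices are bold. The Euclidean or operator norm is $\|\cdot\|$, symmetric difference is $\triangle$, and logarithms are natural. We write whp for "with probability tending to one".

## 2. MODEL

As in [1], the underlying vectors are

$$\mathbf x_t=\sigma g_t\mathbf v+\mathbf z_t,\qquad t=1,2,\ldots,\tag{1}$$

where all $g_t\sim\mathcal N(0,1)$ and $\mathbf z_t\sim\mathcal N(\mathbf 0,\mathbf I_p)$ are independent. The vector $\mathbf v=(v_j)$ is the indicator of an independent, uniformly random $s$-subset $\mathcal S$. The observer knows $s$ and $\sigma$. Put $\theta=\sigma^2$ and $\rho=s/p$.

A non-adaptive *action* is a fixed list of nonempty sets $\mathcal A_1,\ldots,\mathcal A_\tau$, where $\mathcal A_t$ contains the components read in slot $t$. Let $\Omega_j=\{t:j\in\mathcal A_t\}$ and $n_j=|\Omega_j|$. The budget is $N=\sum_jn_j$, and the *record* of component $j$ is

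$$\mathbf y_j=\sigma v_j\mathbf g_{\Omega_j}+\mathbf w_j,\qquad \mathbf w_j\sim\mathcal N(\mathbf 0,\mathbf I).$$

An action is *balanced* if all $n_j$ are equal. A decision rule outputs $\hat{\mathcal S}$, and $P_e=P(\hat{\mathcal S}\ne\mathcal S)$.

Since computation matters only when the dimension grows, we let $p\to\infty$ and seek the least budget for which $P_e\to0$. Throughout, $c\in(0,1)$ is an arbitrary constant and

$$s\to\infty,\qquad s\le p^{1-c},\qquad 0<\theta\le1.\tag{2}$$

Define

$$a=2\log\frac ps,\qquad b=2(\sqrt{\log p}+\sqrt{\log s})^2,\qquad \psi(k)=\frac1\theta+\frac1{k\theta^2},$$

$$N_1=\frac{pb}{\theta},\qquad N_2=\frac{a}{\rho\theta^2},\qquad N^*=N_1+N_2\log s.$$

Both $a$ and $b$ have order $\log p$.

We use the usual Gaussian tail bounds and the inequality $P(|\chi_n^2-n|>2\sqrt{nx}+2x)\le2e^{-x}$. We also use that the norm of a standard normal $n$-vector exceeds $\sqrt n+x$ with probability at most $e^{-x^2/2}$. The same bound holds for a standard normal $n\times u$ matrix and the level $\sqrt n+\sqrt u+x$.

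## 3. BACKGROUND FROM UNRESTRICTED DECISION RULES

This section finds the order of the optimal budget when computation is free. Its two lemmas are used again in Section 4.2.

Fix $n$ slots, and let $\mathbf y_j=\sigma v_j\mathbf g+\mathbf w_j\in\mathbb R^n$ list the values of component $j$ in these slots, whether read or not. For a nonempty set $\mathcal K$ put

$$\mathbf h(\mathcal K)=\sum_{i\in\mathcal K}\mathbf y_i,\qquad T_j(\mathcal K)=\frac{\langle\mathbf y_j,\mathbf h(\mathcal K)\rangle}{\|\mathbf h(\mathcal K)\|},\qquad \mu(\mathcal K)=\frac{\sigma\langle\mathbf g,\mathbf h(\mathcal K)\rangle}{\|\mathbf h(\mathcal K)\|}.$$

Suppose that $j\notin\mathcal K$ and that $\mathcal K$ is chosen without using $\mathbf w_j$. Conditionally on everything except $\mathbf w_j$,

$$T_j(\mathcal K)=v_j\mu(\mathcal K)+Z_j,\qquad Z_j\sim\mathcal N(0,1).\tag{3}$$

**Lemma 3.1.** *There is a constant $C_0=C_0(c)$ such that the following holds for every sufficiently small fixed $\delta>0$. Condition on $\mathcal S$, fix $\mathcal B\subseteq\mathcal S$ of size $k\ge1$, and suppose $n\theta\ge c\log p$. With probability $1-p^{-\Omega(1)}$, every $\mathcal K$ with $|\mathcal K\triangle\mathcal B|\le\delta k$ satisfies*

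$$\mu(\mathcal K)\ge(1-C_0\sqrt\delta)\sqrt{n/\psi(k)}.$$

*Proof:* Write $\mathbf h(\mathcal B)=\sigma k\mathbf g+\sqrt k\,\boldsymbol\xi$, where $\boldsymbol\xi$ is standard normal, and put $D^2=n(\theta k^2+k)$. Since $n\ge c\log p$, all of the following hold with probability $1-p^{-\Omega(1)}$:

$$\big|\|\mathbf g\|^2-n\big|\le\delta n,\qquad \|\mathbf h(\mathcal B)\|\le(1+\delta)D,$$

$$|\langle\mathbf g,\boldsymbol\xi\rangle|\le\delta\|\mathbf g\|\sqrt{\log p},\qquad \max_j|\langle\mathbf g,\mathbf w_j\rangle|\le2\|\mathbf g\|\sqrt{\log p},$$

$$\Big\|\sum_{j\in\mathcal E}\mathbf w_j\Big\|\le\sqrt{|\mathcal E|n}+2|\mathcal E|\sqrt{\log p}\quad\text{for all sets }\mathcal E.$$

For the last line, each nonempty $\mathcal E$ fails with probability at most $p^{-2|\mathcal E|}$, and these probabilities sum to $O(1/p)$.

Passing from $\mathcal B$ to $\mathcal K$ adds or removes at most $\delta k$ records. Using $\sqrt{\log p}\le\sigma\sqrt{n/c}$, we obtain $\langle\mathbf g,\mathbf h(\mathcal K)\rangle\ge(1-O(\delta))\sigma kn$ and

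$$\|\mathbf h(\mathcal K)-\mathbf h(\mathcal B)\|\le\sigma\delta k\|\mathbf g\|+2\sqrt{\delta kn}+2\delta k\sqrt{\log p}=O(\sqrt\delta)D.$$

The claim follows from $\theta kn/D=\sqrt{n/\psi(k)}$. ∎

Given a constant $\eta\in(0,1)$, choose $\delta<C_0^{-2}$ small enough for Lemma 3.1 and for

$$(1-C_0\sqrt\delta)^2(1-\delta)(1+\eta)\ge1+2\eta/3.\tag{4}$$

**Lemma 3.2.** *Let $k\to\infty$, and let $\mathcal B\subseteq\mathcal S$ be determined by $\mathcal S$. Suppose the observer holds a set $\mathcal K$ such that whp $|\mathcal B|\ge(1-\delta)k$ and $|\mathcal K\triangle\mathcal B|\le\delta|\mathcal B|/2$. Read the whole vector in $\lceil(1+\eta)b\psi(k)\rceil$ fresh slots, and compute on these slots*

$$\hat{\mathcal S}=\{j:T_j(\mathcal K\setminus\{j\})>\sqrt{2\log p}\}.\tag{5}$$

*Then $\hat{\mathcal S}=\mathcal S$ whp.*

*Proof:* We have $\psi((1-\delta)k)\le\psi(k)/(1-\delta)$. By Lemma 3.1 and (4), whp

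$$\mu(\mathcal K\setminus\{j\})>\sqrt b=\sqrt{2\log p}+\sqrt{2\log s}\quad\text{for all }j.$$

In (3), union bounds give $\max_jZ_j\le\sqrt{2\log p}$ and $\min_{j\in\mathcal S}Z_j\ge-\sqrt{2\log s}$ whp. Then every decision in (5) is correct. ∎

**Proposition 3.3.** *The following hold for unrestricted decision rules.*

1. *Fix $\delta\in(0,1/2)$. If at least $\delta p$ components have $n_j\le(1-\delta)b/\theta$, then $P_e\to1$. This applies whenever $N\le(1-2\delta)N_1$.*
2. *If $P_e\to0$, then $N\ge(2-o(1))N_2$.*
3. *Whole-vector sampling attains $P_e\to0$ with $N=O(N_1+N_2)$.*

*Proof:* 1) We reduce to Gaussian variable selection, where the constant $b$ is classical [16]. Reveal $\mathbf g$, and put $\mu^2=(1-\delta/2)b$. By the law of large numbers and Markov's inequality, whp there is a set $\mathcal J$ of at least $\delta p/2$ components with $\theta\|\mathbf g_{\Omega_j}\|^2\le\mu^2$. Choose it as a function of $\mathbf g$, and also reveal $\mathcal S\setminus\mathcal J$.

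The records in $\mathcal J$ can be simulated from independent variables $W_j\sim\mathcal N(\mu v_j,1)$. Given these variables, the optimal rule selects the $|\mathcal S\cap\mathcal J|$ largest. Whp $|\mathcal S\cap\mathcal J|\ge\delta s/4$ and $|\mathcal J\setminus\mathcal S|\ge\delta p/4$, so whp

$$\min_{\mathcal S\cap\mathcal J}W_j\le\mu-(1-o(1))\sqrt{2\log s}<(1-o(1))\sqrt{2\log p}\le\max_{\mathcal J\setminus\mathcal S}W_j.$$

The optimal rule therefore fails.

2) Put $c_t=|\mathcal A_t\cap\mathcal S|$. The mutual information between $\mathcal S$ and the data is at most the average divergence from pure noise, which is

$$\frac12\sum_tE[\theta c_t-\log(1+\theta c_t)]\le\frac{\theta^2}4\sum_tEc_t^2\le\frac{\theta^2s\rho N}4.$$

By Fano's inequality it must be at least $(1-o(1))s\log(p/s)$.

3) Read $n=\lceil C\psi(s)\log p\rceil$ whole vectors. For an $s$-set $\mathcal K$, write $\mathbf h(\mathcal K)=\sigma|\mathcal K\cap\mathcal S|\mathbf g+\sqrt s\,\boldsymbol\xi_{\mathcal K}$. A union bound over at most $p^s$ sets gives, whp,

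$$|\langle\mathbf g,\boldsymbol\xi_{\mathcal K}\rangle|\le2\|\mathbf g\|\sqrt{s\log p},\qquad \|\boldsymbol\xi_{\mathcal K}\|^2=n+O(\sqrt{ns\log p}+s\log p).$$

Consequently, uniformly in $\mathcal K$,

$$\frac{\|\mathbf h(\mathcal K)\|^2-sn}{\theta s^2\|\mathbf g\|^2}=\frac{|\mathcal K\cap\mathcal S|^2}{s^2}+O(C^{-1/2}).$$

For a large constant $C$, the maximizer of $\|\mathbf h(\mathcal K)\|$ meets the hypothesis of Lemma 3.2 with $\mathcal B=\mathcal S$, $k=s$ and $\eta=1/2$. The total budget is $O(p\psi(s)\log p)=O(N_1+N_2)$. ∎

Thus *with unlimited computation, the optimal non-adaptive budget has order $N_1+N_2$.*

## 4. SAMPLING STRATEGIES FOR EFFICIENT DECISION RULES

We first bound the budget of every action that admits an efficient rule. The bound dictates the shape of the action constructed afterwards.

### 4.1. Performance Bounds

An algorithm is *efficient* if it runs in polynomial time, possibly with randomness and with polynomial advice depending on the problem size. Advice is allowed because an arbitrary action need not be computable. As is customary, real arithmetic and Gaussian sampling have unit cost.

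Each conjecture below asserts that, for every efficient test, the two error probabilities sum to at least $1-o(1)$. See [17, Section 2] for both problems.

* **Planted clique (PC).** Test a $G(V,1/2)$ graph against one with a randomly placed clique of size $o(\sqrt V)$.
* **Bipartite planted clique (BPC).** Test a $u\times m$ matrix of fair bits against one with a randomly placed all-ones submatrix having $o(\sqrt u)$ rows and $o(\sqrt m)$ columns. Here $u$ and $m$ are polynomially related.

In this subsection we assume

$$\frac{\log s}{\log\log p}\to\infty,\qquad p^{-1/c}\le\theta\le p^{-c},\tag{6}$$

together with one of two hypotheses:

* **(H1)** BPC holds, and $q:=p/s$ satisfies $q\ge sp^c$.
* **(H2)** PC holds, $s^{1+c}\theta\le1$, and $q:=p\theta$ satisfies $q\ge sp^c$.

In either case put $a'=2(\sqrt{\log q}-\sqrt{\log s})^2$. Then $a'\le a$, and $a'$ has order $\log p$.

The next lemma says that undersampling at a single rank defeats every efficient rule.

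**Lemma 4.1.** *Assume (2), (6), and (H1) or (H2). Suppose $s\theta^2\to0$ and $N=p^{O(1)}$, and fix $\delta\in(0,c/2)$. Label the components so that $n_1\ge\cdots\ge n_p$. If some index $h$ satisfies*

$$s^\delta\le\rho h\le s^{1-\delta},\qquad n_h\le\frac{(1-\delta)a'}{\rho h\theta^2},\tag{7}$$

*then every efficient rule has $P_e\to1$.*

*Proof:* We turn a decision rule into a test for the conjectured hard problem. The test generates the first $h$ records itself and hides the hard instance in the others. Put $k=\rho h$ and

$$\nu=\frac1{\log p},\quad \Lambda=(q/s)^{1-\delta/4},\quad u=\lceil\theta^{-2}s^{-\delta/2}\rceil,\quad \kappa=\lceil\theta^{-1}s^{-\delta/3}\rceil.$$

By (6), every fixed positive power of $s$ dominates every power of $\log p$. Hence $n_h\le u$ for large $p$. Also $u$ and $\kappa$ are $p^{\Theta(1)}$, and $\kappa=o(\sqrt u)$.

*Step 1: the hard instance.* Under (H1), let $m=\lceil s^2p^{c\delta/8}\rceil$, and let $\mathbf M$ be a $u\times m$ BPC instance with planted size $\kappa\times s$.

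Under (H2), let $m=\lceil s/\theta\rceil\le u$, and take a PC instance with $2u$ vertices and clique size $4\kappa$. Let $\mathbf M$ record the edges between the first $u$ vertices and the next $m$. The numbers of planted rows and columns are hypergeometric, with means $2\kappa$ and $(2+o(1))s^{1+\delta/6}$.

In both cases $\mathbf M$ consists of fair bits under the null. Under the alternative, the entries in a hidden rectangle $\mathcal R\times\mathcal L$ are set to one, and whp $|\mathcal R|\ge\kappa$ and $|\mathcal L|\ge s$. Since $p/\Lambda\ge(ps/q)p^{c\delta/4}$,

$$m=o(p/\Lambda).\tag{8}$$

*Step 2: the information in the first $h$ records.* Consider the true model (1). Put $\mathcal H=\{1,\ldots,h\}$, and let $\mathcal J$ be its complement. Define

$$\gamma_t=\frac1{1+\theta|\mathcal A_t\cap\mathcal S\cap\mathcal H|},\qquad \hat g_t=\sigma\gamma_t\sum_{i\in\mathcal A_t\cap\mathcal S\cap\mathcal H}[\mathbf x_t]_i,\qquad \boldsymbol\Gamma=\operatorname{diag}(\sqrt{\gamma_t}).$$

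Gaussian conditioning gives $\mathbf g=\hat{\mathbf g}+\boldsymbol\Gamma\mathbf f$, where $\mathbf f$ is standard normal and independent of $\mathcal S$ and the records in $\mathcal H$. For $j\in\mathcal J$, split the noise into independent parts and write $\mathbf y_j=\mathbf y'_j+\mathbf y''_j$, where

$$\mathbf y'_j=\sigma v_j\hat{\mathbf g}_{\Omega_j}+\sqrt{1-\nu}\,\mathbf w'_j,\qquad \mathbf y''_j=\sigma v_j(\boldsymbol\Gamma\mathbf f)_{\Omega_j}+\sqrt\nu\,\mathbf w''_j.\tag{9}$$

Let $L_j$ be the likelihood ratio of $v_j=1$ to $v_j=0$ based on $\mathbf y'_j$, given $\hat{\mathbf g}$. When $v_j=1$,

$$\log L_j\sim\mathcal N(\mu_j^2/2,\mu_j^2),\qquad \mu_j^2=\frac{\theta\|\hat{\mathbf g}_{\Omega_j}\|^2}{1-\nu}.$$

Given $\mathcal S$, the $\hat g_t$ are independent centered normals with variances $1-\gamma_t\le\theta|\mathcal S\cap\mathcal H|$. Whp $|\mathcal S\cap\mathcal H|=(1+o(1))k$. A union bound, (7) and $k\theta^2\to0$ therefore give, whp,

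$$\max_{j\in\mathcal J}\mu_j\le(1+o(1))\theta\sqrt k\,\big(\sqrt{n_h}+2\sqrt{\log p}\big)\le(1-\delta/4)\sqrt{a'}.\tag{10}$$

The definition of $a'$ gives $a'/2+\sqrt{2a'\log s}=\log(q/s)$. Hence whp

$$\log L_j\le\mu_j^2/2+\mu_j\sqrt{2\log s}\le\log\Lambda\quad\text{for all }j\in\mathcal S\cap\mathcal J.\tag{11}$$

*Step 3: making the remaining support uniform.* Form a set $\mathcal C$ by starting from $\mathcal S\cap\mathcal J$ and adding each $j\in\mathcal J\setminus\mathcal S$ independently with probability $(L_j/\Lambda)\mathbf 1\{L_j\le\Lambda\}$.

Condition on $\mathcal S$ and the records in $\mathcal H$, and suppose (10) holds. Each such $j$ is then added independently with probability

$$\Lambda^{-1}P\big(\mathcal N(\mu_j^2/2,\mu_j^2)\le\log\Lambda\big)\ge\frac1{2\Lambda}.$$

There are $(1-o(1))p$ such indices, so (8) gives $|\mathcal C|\ge m$ whp.

Let $\mathcal F$ consist of $\mathcal S\cap\mathcal H$, the records in $\mathcal H$, all $\mathbf y'_j$, and $\mathcal C$. Put $s'=s-|\mathcal S\cap\mathcal H|$. Call $\mathcal F$ *good* if $|\mathcal C|\ge m$, $s'\ge s/2$, and $L_j\le\Lambda$ throughout $\mathcal C$. By the above and (11), $\mathcal F$ is good whp.

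Given a good $\mathcal F$, the posterior probability that $\mathcal S\cap\mathcal J$ equals a given $s'$-subset $\mathcal U\subseteq\mathcal C$ is proportional to

$$\prod_{j\in\mathcal U}L_j\prod_{j\in\mathcal C\setminus\mathcal U}\frac{L_j}\Lambda.$$

This does not depend on $\mathcal U$. So $\mathcal S\cap\mathcal J$ is conditionally a uniform $s'$-subset of $\mathcal C$. Moreover, $\mathbf f$ and the $\mathbf w''_j$ are independent of $(\mathcal F,\mathcal S)$.

*Step 4: simulating the data from $\mathbf M$.* The test draws $\mathcal F$ by running Steps 2 and 3 on data of its own, and discards everything else. It then tries all pairs $(\kappa',d)$ with $\kappa\le\kappa'\le u$ and $1\le d\le m$. We analyze, under the alternative, the run in which $\kappa'=|\mathcal R|$ and the first $d$ columns contain exactly $s'$ members of $\mathcal L$, with $d$ minimal.

Keep these $d$ columns and append $|\mathcal C|-d$ columns of fair bits. Assign them to $\mathcal C$ by a uniformly random bijection, and assign fresh fair columns to $\mathcal J\setminus\mathcal C$. Redefine $\mathcal S\cap\mathcal J$ as the set of components that receive planted columns. By Step 3, it has the correct law given $\mathcal F$.

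Next convert bits to Gaussians. Let $\varphi$ be the standard normal density, and let $\varphi_1$ be the density of $\mathcal N(\nu,1)$ conditioned on $(-\infty,1/(3\nu)]$. For large $p$ we have $\varphi_1\le2\varphi$. Replace each one by a draw from $\varphi_1$, and each zero by a draw from $2\varphi-\varphi_1$, using rejection sampling. A fair bit becomes standard normal. A planted one becomes $\mathcal N(\nu,1)$ up to total variation $e^{-\Omega(\log^2p)}$. Up to total variation $o(1)$, component $j$ now holds

$$\mathbf e_j\sim\mathcal N(\nu v_j\mathbf 1_{\mathcal R},\mathbf I_u),$$

and these vectors are conditionally independent.

Draw a standard normal $\tau\times u$ matrix $\mathbf G$. Let $\mathbf B_j$ consist of the rows $\Omega_j$ of $\sigma\boldsymbol\Gamma\mathbf G/(\nu\sqrt{\kappa'})$. Since $n_j\le u$ on $\mathcal J$, with probability at least $1-pe^{-u/2}$,

$$\max_{j\in\mathcal J}\|\mathbf B_j\|^2\le\frac{9\theta u}{\nu^2\kappa}=O(s^{-\delta/6}\log^2p)\le\nu.\tag{12}$$

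With fresh standard normal vectors $\boldsymbol\zeta_j$, set

$$\mathbf y''_j=\mathbf B_j\mathbf e_j+(\nu\mathbf I-\mathbf B_j\mathbf B_j^{\top})^{1/2}\boldsymbol\zeta_j.$$

Given $\mathbf G,\mathcal F,\mathcal S,\mathcal R$, these vectors are independent Gaussians with covariance $\nu\mathbf I$ and means $\sigma v_j(\boldsymbol\Gamma\mathbf f)_{\Omega_j}$, where $\mathbf f=\mathbf G\mathbf 1_{\mathcal R}/\sqrt{\kappa'}$. This $\mathbf f$ is standard normal and independent of $(\mathcal F,\mathcal S)$, as (9) requires.

Thus the support, the records in $\mathcal H$ and the sums $\mathbf y'_j+\mathbf y''_j$ have the joint law of the true model, up to total variation $o(1)$. A run is abandoned if $\mathcal F$ is not good or (12) fails.

*Step 5: the test.* In each run, apply the decision rule and collect the columns of $\mathbf M$ assigned to $\hat{\mathcal S}$. Declare "planted" if, in some run, there are at least $s/2$ such columns and they share at least $\kappa$ all-ones rows.

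Under the null, such a submatrix exists with probability at most $u^\kappa m^s2^{-\kappa s/2}\to0$. Under the alternative, the run analyzed in Step 4 finds one with probability at least $1-P_e-o(1)$. The test is efficient, and its two error probabilities sum to at most $P_e+o(1)$. The assumed conjecture forces $P_e\to1$. ∎

Summing the constraints (7) over all ranks gives the converse.

**Theorem 4.2.** *Assume (2), (6), and (H1) or (H2), and fix $\epsilon\in(0,1)$. For every non-adaptive action with*

$$N\le(1-\epsilon)\Big(N_1+\frac{a'}aN_2\log s\Big),\tag{13}$$

*every efficient decision rule has $P_e\to1$.*

*Proof:* Put $\delta=\min(\epsilon,c)/5$. We pass to subsequences when separating cases. If $s\theta\ge\log^2s$, then $N_2\log s=o(N_1)$, and Proposition 3.3(1) applies.

Otherwise $s\theta^2\to0$. We are done if the hypothesis of Proposition 3.3(1) holds, or if some $h$ satisfies (7). Suppose neither is the case. The ranks $ps^{\delta-1}\le h\le ps^{-\delta}$ then cost at least

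$$\frac{(1-\delta)a'}{\rho\theta^2}\sum_h\frac1h\ge(1-3\delta-o(1))\frac{a'}aN_2\log s.$$

These ranks number $o(p)$. At least $(1-\delta-o(1))p$ other components have $n_j>(1-\delta)b/\theta$, and they cost at least $(1-2\delta-o(1))N_1$. The sum of the two costs contradicts (13). ∎

Lemma 4.1 also shows why symmetry is costly. Apply it with $h=\lceil s^\delta/\rho\rceil$ and arbitrarily small fixed $\delta$. Under its assumptions, *every balanced action needs $N\ge p\,\theta^{-2}s^{-o(1)}$ for efficient identification.*

### 4.2. A Low Complexity Non-adaptive Algorithm

By Lemma 3.1, $k$ known correlated components allow another component to be tested from about $a\psi(k)$ readings. The first $j$ components contain about $\rho j$ correlated ones. This suggests reading component $j$ about $a/\theta+N_2/j$ times, which has the same $1/j$ profile as (7).

Fix $\eta\in(0,1)$, and put

$$p_r=\big\lceil(1+\eta)^r\sqrt{\log s}/\rho\big\rceil,\qquad k_r=\rho p_r.$$

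Let $R$ be the first index with $k_R\ge s/\sqrt{\log s}$. Then $p_R=o(p)$ and, for large $p$, $R\le\log s/\log(1+\eta)$. Block $0$ is $\{1,\ldots,p_0\}$, and block $r$ is $\{p_{r-1}+1,\ldots,p_r\}$ for $1\le r\le R$. Put

$$\ell_0=\lceil256\,\theta^{-2}\log p\rceil,\qquad \ell_r=\lceil(1+\eta)a\psi(k_{r-1})\rceil,\qquad \ell_*=\lceil(1+\eta)b\psi(k_R)\rceil.$$

The *harmonic action* reads block $r$ in slots $1,\ldots,\ell_r$, and reads the whole vector in $\ell_*$ further slots. Since $\ell_0\ge\ell_1\ge\cdots\ge\ell_R$, each block is always read together with all earlier blocks. The reference components are therefore available wherever they happen to lie, and no adaptivity is needed.

The decision rule has three parts.

1. *Seed.* Let $\mathcal K_0$ contain those $j$ in block $0$ with $\|\mathbf y_j\|^2/\ell_0>1+\theta/2$, computed on slots $1,\ldots,\ell_0$. This is diagonal thresholding [3].
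2. *Growth.* For $r=1,\ldots,R$, form $\mathcal K_r$ by adding to $\mathcal K_{r-1}$ each $j$ in block $r$ with $T_j(\mathcal K_{r-1})>\sqrt{(1+\eta/3)a}$, computed on slots $1,\ldots,\ell_r$.
3. *Final decision.* Apply (5) with $\mathcal K=\mathcal K_R$ to the last $\ell_*$ slots.

The rule reports failure if a reference set is empty.

**Theorem 4.3.** *Under (2) alone, the harmonic action uses $N\le((1+\eta)^2+o(1))N^*$ measurements. Its decision rule takes $O(N)$ arithmetic operations and has $P_e\to0$.*

*Proof:* *Budget and time.* The seed costs $p_0\ell_0=O(N_2\sqrt{\log s})$. Since $a\psi(k_{r-1})=a/\theta+N_2/p_{r-1}$, the other blocks cost at most

$$p_R\Big(1+\frac{2a}\theta\Big)+(1+\eta)N_2\sum_{r=1}^R\frac{p_r-p_{r-1}}{p_{r-1}}\le o(N_1)+((1+\eta)^2+o(1))N_2\log s.$$

Here we used $\eta/\log(1+\eta)\le1+\eta$. The whole vectors cost at most $p+(1+\eta)N_1+O(N_2\sqrt{\log s})$. Adding these costs gives the budget.

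The sum $\mathbf h(\mathcal K_r)$ is maintained by adding accepted records and truncating. In the final decision, each reference sum differs from $\mathbf h(\mathcal K_R)$ by at most one record. Hence the time is $O(N)$.

*Seed.* Take $\delta$ as in (4), and put $\mathcal S_r=\mathcal S\cap\{1,\ldots,p_r\}$. Since $\sum_r1/k_r\to0$, Chebyshev's inequality gives, whp,

$$\big||\mathcal S_r|-k_r\big|\le\delta k_r\quad\text{for all }r\le R.\tag{14}$$

An error in the seed requires a $\chi^2_{\ell_0}/\ell_0$ variable to deviate from one by at least $\theta/4$. This has probability at most $2e^{-\ell_0\theta^2/128}\le2p^{-2}$. Thus $\mathcal K_0=\mathcal S_0$ whp.

*Growth.* Apply Lemma 3.1 to $\mathcal B=\mathcal S_{r-1}$ and the first $\ell_r$ slots, for each of the $R=O(\log p)$ stages. With (4) and (14), it shows that whp, for all $r$,

$$|\mathcal K_{r-1}\triangle\mathcal S_{r-1}|\le\delta|\mathcal S_{r-1}|\quad\Longrightarrow\quad\mu(\mathcal K_{r-1})\ge\sqrt{(1+2\eta/3)a}.\tag{15}$$

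The lemma is uniform over $\mathcal K$, so the dependence of $\mathcal K_{r-1}$ on the data is harmless.

Let $E_r$ be the event that the conclusion of (15) holds and $|\mathcal S_r|\le2k_r$. It is determined by $\mathcal S$, $\mathbf g$ and the noise in earlier blocks. Condition on these. By (3), on $E_r$ the expected number of errors in block $r$ is at most

$$p_r\rho^{1+\eta/3}+2k_r\,\rho^{(\sqrt{1+2\eta/3}-\sqrt{1+\eta/3})^2}\le3k_r\rho^{2\lambda}$$

for a constant $\lambda=\lambda(\eta)>0$. By Markov's inequality, the probability that, for some $r$, the event $E_r$ holds and block $r$ has more than $k_r\rho^\lambda$ errors is at most $3R\rho^\lambda\to0$.

Outside these exceptional events, induction on $r$ using (15) gives

$$|\mathcal K_r\triangle\mathcal S_r|\le R\rho^\lambda k_r\le\delta|\mathcal S_r|/2\quad\text{for all }r\le R.$$

*Final decision.* Lemma 3.2 applies with $\mathcal B=\mathcal S_R$ and $k=k_R$, and gives $\hat{\mathcal S}=\mathcal S$ whp. ∎

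If the components are relabeled at random before sampling, the same guarantee holds for every fixed support.

**Corollary 4.4.** *Assume (2), and consider non-adaptive actions.*

1. *If $s\sigma^2/\log s\to\infty$, the optimal budget is $(1+o(1))N_1$, both for linear-time rules and for unrestricted rules.*
2. *Under (6) and (H1), the optimal budget for efficient rules is $\Theta(N^*)$. Its ratio to the unrestricted optimum is $\Theta\big(1+\log s/(1+s\sigma^2)\big)$. The same holds with (H2) in place of (H1).*
3. *Under (6) and BPC, if $s=p^{o(1)}$, the optimal budget for efficient rules is*

$$(2+o(1))\,\frac{p\log p\,\log s}{s\sigma^4}.$$

*Proof:* Combine Proposition 3.3 with Theorems 4.2 and 4.3, taking $\eta$ arbitrarily small. In part 1, $N_2\log s=o(N_1)$. In part 2, $a'/a$ is bounded away from zero and $N_1/N_2=\Theta(s\theta)$. In part 3, $a'\sim a\sim2\log p$ and $N_1=o(N_2)$. ∎

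Part 3 has an exact constant even though the reduction loses logarithmic factors in (12). Those losses only exclude the ranks with $\rho h<s^\delta$, which carry a fraction of about $\delta$ of the harmonic sum.

## 5. EXAMPLES

Table 1 evaluates the bounds in three regimes. In the first, the harmonic action removes a polynomial computational gap completely. In the other two, it reduces a gap of about $s$ to order $\log s$. The entries are asymptotic values, not simulation results.

| | $s=p^{1/4}$, $\sigma^2=p^{-1/5}$ | $s=p^{1/4}$, $\sigma^2=p^{-1/4}$ | $s=e^{\sqrt{\log p}}$, $\sigma^2=p^{-1/4}$ |
|---|---|---|---|
| Unrestricted optimum | $4.5\,p^{6/5}\log p$ | $\Theta(p^{5/4}\log p)$ | $\Theta(p^{3/2}s^{-1}\log p)$ |
| Harmonic action, linear time | $4.5\,p^{6/5}\log p$ | $0.375\,p^{5/4}\log^2p$ | $2p^{3/2}s^{-1}\log^{3/2}p$ |
| Any action, efficient rule | $\ge4.5\,p^{6/5}\log p$ | $\ge0.066\,p^{5/4}\log^2p$ | $\ge2p^{3/2}s^{-1}\log^{3/2}p$ |
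| Balanced action, efficient rule | $\ge p^{7/5-o(1)}$ | $\ge p^{3/2-o(1)}$ | $\ge p^{3/2}s^{-o(1)}$ |

**Table 1.** Leading-order non-adaptive budgets. The last two rows assume BPC.

## 6. CONCLUSION

A fixed but uneven schedule permits linear-time identification of the correlated components within a factor $O(\log s)$ of the non-adaptive statistical limit, and at that limit when $s\sigma^2\gg\log s$. Under the planted clique assumptions and parameter restrictions of Section 4.1, the remaining factor is necessary up to a constant.

Two questions remain open when $s\sigma^2=O(\log s)$. For $s=p^\alpha$ with $0<\alpha<1/2$, our lower and upper coefficients of $N_2\log s$ under BPC differ by the factor $(1-\sqrt{\alpha/(1-\alpha)})^2$. For $\alpha\ge1/2$, the algorithm still works, but we have no computational converse.

## 7. REFERENCES

[1] J. Geng, W. Xu, and L. Lai, "Identifying correlated components in high-dimensional multivariate Gaussian models," in *Proc. IEEE ICASSP*, pp. 6424–6428, 2017.

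[2] J. Geng, W. Xu, and L. Lai, "Detection of correlated components in multivariate Gaussian models," in *Proc. IEEE Inform. Theory Workshop*, pp. 224–228, 2015.

[3] I. M. Johnstone and A. Y. Lu, "On consistency and sparsity for principal components analysis in high dimensions," *J. Amer. Statist. Assoc.*, vol. 104, 2009.

[4] A. A. Amini and M. J. Wainwright, "High-dimensional analysis of semidefinite relaxations for sparse principal components," *Annals of Statistics*, vol. 37, 2009.

[5] Y. Deshpande and A. Montanari, "Sparse PCA via covariance thresholding," in *Advances in Neural Information Processing Systems*, 2014.

[6] G. Novikov, "Sparse PCA beyond covariance thresholding," arXiv:2302.10158, 2023.

[7] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," in *Proc. COLT*, 2013.

[8] M. Brennan and G. Bresler, "Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness," in *Proc. COLT*, 2019.

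[9] R. M. Castro, G. Lugosi, and P.-A. Savalle, "Detection of correlations with adaptive sensing," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[10] J. Mardia, K. A. Verchand, and A. S. Wein, "Low-degree phase transitions for detecting a planted clique in sublinear time," arXiv:2402.05451, 2024.

[11] G. Holtzman, A. Soffer, and D. Vilenchik, "A greedy anytime algorithm for sparse PCA," in *Proc. COLT*, 2020.

[12] M. Xu, J. Wang, and Y. C. Eldar, "Sparse principal component analysis with energy profile dependent sample complexity," arXiv:2512.15191, 2025.

[13] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Physical Review X*, vol. 2, 2012.

[14] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

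[15] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Annals of Statistics*, vol. 43, 2015.

[16] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, "Variable selection with Hamming loss," *Annals of Statistics*, vol. 46, 2018.

[17] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," arXiv:2005.08099, 2020.
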